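# LINEAR SMOOTHERS ORDERED IN THE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kneip (1994) proved that Mallows' $C_L$ selects almost as well as an oracle from a commuting, totally ordered family of symmetric smoother matrices. We extend his oracle inequality to smoothers obtained by repeatedly fitting residuals, $S_t=I-(I-B_t)\cdots(I-B_1)$. The errors are independent and sub-Gaussian with known variance $\sigma^2$. The steps $B_j$ are symmetric with spectrum in $[0,1]$, and they may be random but are independent of the data. The matrices $S_t$ need not be symmetric, commuting or ordered. Suppose that the conditional means of the steps commute, as they do for i.i.d. steps with any distribution. Then the expected excess loss of $C_L$ over the best iterate is at most $C(\sigma\sqrt{\overline M}+\sigma^2)$, where $\overline M$ is the expected oracle risk and $C$ depends only on the sub-Gaussian constant. For sweeps through $p$ fixed steps, $\sigma^2$ is replaced by $\sigma^2(1+\log p)$, and an example shows that this logarithm cannot be reduced in order. We also give a local bound that contains Kneip's main theorem, and we treat unions of families and estimated variances.

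*Key words and phrases.* Mallows' $C_L$, oracle inequality, boosting, backfitting, random products of contractions.

## 1. Introduction

We observe $Y=\mu+\epsilon\in\mathbb R^n$ and wish to estimate $\mu$. The errors are independent and satisfy

$$E\epsilon_i=0,\qquad E\epsilon_i^2=\sigma^2>0,\qquad E\exp\big(\epsilon_i^2/(\kappa\sigma)^2\big)\le2 \tag{1.1}$$

for some $\kappa<\infty$. Except in Section 6, $\sigma^2$ is known. For an $n\times n$ matrix $S$, the loss, the risk and Mallows' criterion are

$$L(S)=|\mu-SY|^2,\qquad M(S)=|\mu-S\mu|^2+\sigma^2\operatorname{tr}(S^TS),\qquad C_L(S)=|Y-SY|^2+2\sigma^2\operatorname{tr}S .$$

Given a family $\mathbf S$ of matrices, let $\widehat S_\mu$, $S_\mu$ and $\widehat S$ be measurable minimizers of $L$, $M$ and $C_L$, respectively, and put $M_*=M(S_\mu)$. The estimator is $\widehat SY$. The question is how far $L(\widehat S)$ can exceed $L(\widehat S_\mu)$.

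Kneip (1994) answered it for *ordered linear smoothers*. These are closed families of symmetric matrices $0\le S\le I$ which commute and are totally ordered. His Theorem 1 is an exponential inequality for the excess loss, and it implies

$$EL(\widehat S)-EL(\widehat S_\mu)\le C\big(\sigma\sqrt{M_*}+\sigma^2\big). \tag{1.2}$$

Neither $n$ nor the size of the family enters. Künzel, Pollard and Yang (2014) give an exposition of the proof. For Gaussian errors, averaging the smoothers instead of selecting one reduces the remainder over $M_*$ to a logarithm [Chernousova, Golubev and Krymova (2013)] and even to $C\sigma^2$ [Bellec and Yang (2019)]. These papers keep Kneip's conditions on the matrices. Results for general finite families, such as those in Li (1987), Arlot and Bach (2009) and Bellec (2018), dispense with ordering, but their conditions or remainders depend on the number of candidates.

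This paper concerns families produced by fitting residuals. One starts from $\widehat\mu_0=0$ and sets $\widehat\mu_t=\widehat\mu_{t-1}+B_t(Y-\widehat\mu_{t-1})$. Then $\widehat\mu_t=S_tY$, where

$$S_t=I-(I-B_t)\cdots(I-B_1),\qquad t=0,\dots,N. \tag{1.3}$$

If one symmetric smoother $0\le B\le I$ is used throughout, as in Bühlmann and Yu (2003), Kneip's theorem applies. In backfitting, coordinate descent and boosting with randomized base smoothers, the $B_t$ do not commute. Symmetry, commutativity and ordering of the $S_t$ are then lost, and $N$ may be arbitrarily large.

Work on early stopping does not settle this case. Blanchard, Hoffmann and Reiß (2018) treat spectral filters. Bellec and Tan (2024) treat Gaussian designs, with constants that depend on the number of iterations. Jahn, Pillaud-Vivien and Schertzer (2026) obtain minimax rates for stochastic gradient descent stopped by the discrepancy principle.

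We show that commutativity is needed only on average. Section 2 defines when symmetric steps $0\le B_j\le I$, independent of the data, are *$K$-ordered in the mean*. One may take $K=1$ if their conditional means commute, and $K=32p$ for sweeps through $p$ fixed matrices. Section 3 proves (1.2) for such families, with $\sigma^2$ replaced by $\sigma^2(1+\log K)$ and with exponential tails. It also gives a local inequality which contains Kneip's Theorem 1. Section 4 allows a union of $m$ such families. A consequence is

$$\sup_{\mu\in\mathbb R^n}\Big\{\Big(E\tfrac1nL(\widehat S)\Big)^{1/2}-\Big(E\tfrac1nL(\widehat S_\mu)\Big)^{1/2}\Big\}\le C\sigma\sqrt{\frac{1+\log(mK)}n}, \tag{1.4}$$

where $C$ depends only on $\kappa$. Section 5 shows that the dependence on $K$ has the right order, and Section 6 deals with estimated variances and traces. The proofs are in the Appendix.

From now on we rescale so that $\sigma=1$. The letters $C,c$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

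## 2. Smoothers ordered in the mean

A *step* is a symmetric matrix $B$ with $0\le B\le I$.

**DEFINITION.** Let $K\ge1$. A sequence of steps $A_1,\dots,A_N$ is *$K$-ordered* if each product $Q=(I-A_t)\cdots(I-A_{s+1})$, $0\le s<t\le N$, satisfies

$$|v-Qv|^2\le K\big(|v|^2-|Qv|^2\big)\qquad\text{for all }v\in\mathbb R^n. \tag{2.1}$$

Random steps $B_1,\dots,B_N$, adapted to a filtration $(\mathcal F_j)_{j\ge0}$, are *$K$-ordered in the mean* if the sequence $\bar B_j=E(B_j\mid\mathcal F_{j-1})$ is almost surely $K$-ordered.

We always assume that the filtration lies in a $\sigma$-field $\mathcal F$ independent of $\epsilon$, and that the candidate family $\mathbf S$ is $\mathcal F$-measurable. Thus $M(S)$ is the risk conditional on $\mathcal F$, and $M_*$ may be random.

Inequality (2.1) says that a residual cannot move far without becoming shorter. Inequalities of this type were used by Halperin (1962) and Sakai (1995) to prove convergence of products of projections. Parts (ii) and (iii) of the next proposition adapt their arguments.

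**PROPOSITION 1.**

(i) *Commuting steps are $1$-ordered.*

(ii) *Any $N$ steps are $N$-ordered.*

(iii) *Suppose that the sequence consists of consecutive sweeps, each a permutation of the same $p$ steps, where the last sweep may be incomplete. Then it is $32p$-ordered.*

**EXAMPLE 1 (Ordered linear smoothers).** Let $S_1\le\dots\le S_N$ belong to an ordered linear smoother, with eigenvalues $\lambda_{i,t}$ in a common eigenbasis, and put $\lambda_{i,0}=0$. In the same basis, give $B_t$ the eigenvalues $(\lambda_{i,t}-\lambda_{i,t-1})/(1-\lambda_{i,t-1})$, with $0/0=0$. Then (1.3) holds and $K=1$.

**EXAMPLE 2 (Randomized boosting and backfitting).** Let $A_1,A_2,\dots$ be i.i.d. steps with any distribution, and let $B_j=\gamma_jA_j$. The step lengths $\gamma_j\in[0,1]$ may depend on $A_1,\dots,A_{j-1}$. The conditional means $\gamma_jEA_1$ commute, so $K=1$. Three instances are:

- randomized coordinate descent for least squares with any design matrix, where $A_j$ projects onto a random column;
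- backfitting an additive model with projection smoothers [Buja, Hastie and Tibshirani (1989)], where the component to be updated is drawn at random;
- boosting with partitions, knots or features that are drawn without reference to $Y$.

The iterates are far from satisfying Kneip's conditions. If $B_1,B_2$ project onto lines at an angle of $45^\circ$, then $S_2$ is not symmetric, it does not commute with $S_1$, and $v^T(S_2-S_1)v$ takes both signs.

**EXAMPLE 3 (Random shifts).** On an equidistant circular design, let $A_1,\dots,A_N$ be any nonrandom steps, for instance regression splines with increasing numbers of knots. Put $B_j=P_jA_jP_j^T$, where the $P_j$ are independent uniform cyclic shifts. The means are circulant and hence commute. Again $K=1$.

**EXAMPLE 4 (Cyclic and reshuffled sweeps).** Cyclic coordinate descent with $p$ regressors, and cyclic backfitting with $p$ projection smoothers, have $K=32p$. The order may change from sweep to sweep. Random orders are covered by including them in $\mathcal F_0$.

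The definition excludes greedy methods, whose steps depend on $Y$. It also excludes stochastic gradient descent that samples observations, because its action on the residual vector is not symmetric.

## 3. Properties of the selected estimator

**3.1. The map $\Phi$ and the function $R$.** For a matrix $S$ with $\|I-S\|\le1$, write

$$T=I-S,\qquad G=T^TT,\qquad W=I-G,\qquad \Phi(S)=(T\mu,\ G\mu,\ W,\ S^TS).$$

We regard $\Phi(S)$ as a Euclidean vector, using Frobenius norms for its last two components. The random fluctuations of both $L$ and $C_L$ are linear functions of $\Phi(S)$; see (A.3).

Let $\mathbf S=\{S_t:t\in\mathcal T\}$, $\mathcal T\subset\mathbb R$, be a nonrandom compact family of such matrices, and let $S_\mu=S_{t_\mu}$. Define

$$v(t)=\sup\Big(\sum_i|\Phi(S_{t_i})-\Phi(S_{t_{i-1}})|^4\Big)^{1/4},$$

where the supremum is over finite increasing sequences in $\mathcal T$ between $t_\mu$ and $t$, endpoints included. For $\eta>0$ put

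$$R(\eta)=\inf\big\{\lambda>0:\ M(S_t)-M_*\ge\eta\,v(t)^2/\lambda\ \text{ whenever }v(t)>\lambda\big\}.$$

Kneip's function $R_{\mu,\mathbf S}$ is given by the same formula with $q(S_t,S_\mu)$ in place of $v(t)$, where

$$q(S,S')^2=|(S-S')\mu|^2+\|S-S'\|_F^2 .$$

Consider an ordered linear smoother, indexed by the trace. Diagonalization gives $|\Phi(S)-\Phi(S')|\le3q(S,S')$, and also $q(S,S')^2+q(S',S'')^2\le q(S,S'')^2$ for $S\le S'\le S''$. Hence $v(t)\le3q(S_t,S_\mu)$, and therefore

$$R(\eta/3)\le3R_{\mu,\mathbf S}(\eta). \tag{3.1}$$

**3.2. Basic results.** The first theorem is the main result.

**THEOREM 1.** *Assume (1.1). Let the steps be $K$-ordered in the mean and independent of $\epsilon$, and let $\mathbf S$ be a nonempty subfamily of the iterates (1.3). The following hold for all $n$, $N$ and $\mu\in\mathbb R^n$.*

(i) *Let $x\ge1$ and $y=x+\log K$. With probability at least $1-Ce^{-x}$, each of $L(\widehat S)$, $L(\widehat S_\mu)$, $L(S_\mu)$, $M(\widehat S)$ and $M(\widehat S_\mu)$ differs from $M_*$ by at most*

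$$C\Big(\sqrt{(M_*+EM_*)\,y}+y\Big). \tag{3.2}$$

(ii) *With $\ell=1+\log K$,*

$$EL(\widehat S)-EL(\widehat S_\mu)\le C\big(\sqrt{\ell\,EM_*}+\ell\big),\qquad \big(EL(\widehat S)\big)^{1/2}-\big(EL(\widehat S_\mu)\big)^{1/2}\le C\sqrt\ell .$$

Probabilities and expectations refer to both the errors and the steps. The benchmark $\widehat S_\mu$ is the best iterate of the run actually performed, for the data actually observed. In Examples 2 and 3 the constants do not depend on the design, the number of regressors, the step lengths or the length of the run.

Kneip's proof rests on the superadditivity of $q^2$ along the family, which fails here. The natural substitute would be to apply (2.1) to each column of the residual matrix. That gives a bound in terms of $\operatorname{tr}S$, which can be much larger than the variance $\|S\|_F^2$. We use instead a fourth-moment matrix inequality for random products (Lemma 1). Applied between stopping times, it shows that the iterates of risk at most $r^2$ form on average $O(K^2u^{-4})$ groups of $\Phi$-diameter at most $ur$ (Lemma 2). These two lemmas are the new part of the argument.

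The second theorem gives a smaller bound when the risk has a steep minimum. Let $D$ be the largest of the five quantities considered by Kneip:

$$L(\widehat S)-L(\widehat S_\mu),\quad |L(\widehat S)-L(S_\mu)|,\quad L(S_\mu)-L(\widehat S_\mu),\quad M(\widehat S)-M_*,\quad M(\widehat S_\mu)-M_* .$$

**THEOREM 2.** *Assume (1.1), and let $\mathbf S$ be any family as in Section 3.1. For all $\eta>0$ and all finite $\lambda\ge R(\eta)$,*

$$P(D>\eta\lambda)\le C\exp\big(-c\,\eta\min\{\eta,1+\lambda\}\big).$$

For an ordered linear smoother, (3.1) turns this into

$$P\big(D>\eta R_{\mu,\mathbf S}(\eta)\big)\le C\exp\big(-c\,\eta\min\{\eta,1+R_{\mu,\mathbf S}(\eta)\}\big).$$

This implies Kneip's Theorem 1, in which the right-hand side is $Ce^{-c\eta}$. The proof follows his localization argument and uses tail bounds of the kind that Bellec and Yang (2019) use for Gaussian errors.

Theorem 2 applies to every iteration (1.3), conditionally on the steps. For general steps, however, it involves the variation $v$ and not the distance $q$, so it does not by itself give a bound in terms of $M_*$. That is the role of Theorem 1.

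## 4. A generalization

One may wish to compare several runs, with different base smoothers, step lengths or random seeds.

**THEOREM 3.** *Assume (1.1). Let $\mathbf S$ be a nonempty subfamily of the union of $m$ iterations, each $K$-ordered in the mean with respect to its own filtration in $\mathcal F$. Then Theorem 1 holds with $\log K$ replaced by $\log(mK)$.*

The runs may depend on each other in any way. Inequality (1.4) follows.

The proof also covers unions of $m$ ordered linear smoothers, finite or not. For these, Kneip's version of (1.4) has the factor $(1+\log m)^2$, which becomes $(1+\log m)^{1/2}$. The closest later result is that of Bellec and Yang (2019), who aggregate such unions under Gaussian errors at a cost of $C(1+\log m)$.

## 5. Conclusions

**5.1. Asymptotic optimality.** Consider any sequence of problems as in Theorem 3, with $\kappa$ fixed. The proof of part (ii) shows that $EL(\widehat S)/EL(\widehat S_\mu)\to1$ whenever

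$$\frac{EM_*}{1+\log(mK)}\to\infty. \tag{5.1}$$

If the steps and $\mathbf S$ are nonrandom, part (i) also gives $L(\widehat S)/L(\widehat S_\mu)\to1$ in probability. For one run with i.i.d. steps, (5.1) requires only $EM_*\to\infty$. For cyclic sweeps through $p$ steps, it requires the oracle risk to dominate $1+\log p$.

**5.2. The role of $K$.** The difference between these two requirements is not an artifact of the proof.

**THEOREM 4.** *Let the errors be standard normal. For all sufficiently large $p$ and every $\rho>0$ with $\log p\le\rho^2\le p^{1/4}$, there are $n$, $\mu$ and a nonrandom sequence of at most $p$ rank-one projections with the following property. If $\mathbf S$ consists of all the iterates (1.3), then $\rho^2/2\le M_*\le\rho^2$, and with probability at least $1/2$,*

$$L(\widehat S)=\rho^2,\qquad L(\widehat S)-L(\widehat S_\mu)\ge\tfrac1{10}\rho\sqrt{\log p}.$$

The sequence is a single sweep of coordinate descent, and it is $p$-ordered by Proposition 1(ii). Thus the order $\sqrt{M_*\log K}$ in Theorem 1 is attained in the stated range of $M_*$. The choice $\rho^2=\log p$ shows that $C_L$ can fail to be asymptotically optimal when $M_*\to\infty$ but the ratio in (5.1) stays bounded. In particular, (1.2) is false for unrestricted sequences of steps. The lower bound concerns $C_L$ only; we make no claim about other selection rules.

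## 6. Unknown variance

Let $\widehat\sigma^2\ge0$ be any variance estimator, which may depend on $Y$. In a long iteration the traces may also be expensive to compute. Following the idea of Girard (1989), one can run the same steps on a vector $\zeta$ of independent random signs, independent of $(\epsilon,\mathcal F)$, and use $\zeta^TS\zeta$ in place of $\operatorname{tr}S$. A single such vector suffices for all iterates.

**THEOREM 5.** *In the setting of Theorem 3, let $\widehat S$ minimize $|Y-SY|^2+2\widehat\sigma^2\,\mathrm{df}(S)$, where $\mathrm{df}(S)$ is either $\operatorname{tr}S$ or $\zeta^TS\zeta$. Let $x\ge1$. Outside an event of probability at most $Ce^{-x}$, whenever $\widehat\sigma^2\le2\sigma^2$, the five quantities in Theorem 1(i) differ from $M_*$ by at most (3.2), with*

$$y=x+\log(mK)+n\big(\widehat\sigma^2/\sigma^2-1\big)^2 .$$

A $\sqrt n$-consistent variance estimator therefore leaves the order of the bound in probability unchanged.

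## APPENDIX

We use the following facts. If $A,B\ge0$, then $\langle A,B\rangle\ge0$. Consequently $0\le A\le B$ implies $\|A\|_F\le\|B\|_F$, and $\sum\|A_j\|_F^2\le\|\sum A_j\|_F^2$ when all $A_j\ge0$. For $B\ge0$ and matrices $X,Z$ of the same shape,

$$(X\pm Z)^TB(X\pm Z)\le2X^TBX+2Z^TBZ,\qquad \|Z^TBX\|_F^2\le\|Z^TBZ\|_F\,\|X^TBX\|_F. \tag{A.1}$$

For the second inequality, absorb $B^{1/2}$ into $X$ and $Z$, and apply Cauchy–Schwarz to $\|Z^TX\|_F^2=\langle ZZ^T,XX^T\rangle$. Finally, every step satisfies $B^2\le B\le2B-B^2\le2B$.

**PROOF OF PROPOSITION 1.** In case (i), $Q$ is symmetric with $0\le Q\le I$, so $(I-Q)^2\le I-Q^2$.

For the other parts, put $v_s=v$, $v_j=(I-A_j)v_{j-1}$, $e_j=v_{j-1}^TA_jv_{j-1}$ and $\mathcal E=|v_s|^2-|v_t|^2$. Then $|v_j-v_{j-1}|^2\le e_j$ and $\sum_{s<j\le t}e_j\le\mathcal E$. Cauchy–Schwarz gives $|v_s-v_t|^2\le(t-s)\mathcal E$. This proves (ii). It also proves (iii) when $(s,t]$ contains no complete sweep, since then $t-s\le2p$.

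Otherwise let $(s,t]$ contain $k\ge1$ complete sweeps, so that it meets at most $3k$ sweeps. Choose a complete sweep $J$ with $e=\sum_{j\in J}e_j\le\mathcal E/k$, and let $w$ be the iterate at its start. For $j\in J$ we have $|w-v_{j-1}|^2\le pe$. Hence $\sum_{j\in J}w^TA_jw\le2e+2p^2e\le4p^2e$, and so

$$\sum_{s<j\le t}w^TA_jw\le12p^2\mathcal E .$$

For $s\le a\le t$, Cauchy–Schwarz now gives $|w^T(v_a-w)|\le\sum_j|w^TA_jv_{j-1}|\le\sqrt{12}\,p\,\mathcal E$. Therefore

$$|v_a-w|^2=|v_a|^2-|w|^2-2w^T(v_a-w)\le8p\,\mathcal E .$$

Taking $a=s$ and $a=t$ yields $|v_s-v_t|^2\le32p\,\mathcal E$. □

The theorems need three lemmas. The first compares a random product with the product of its conditional means. It starts from the usual martingale decomposition of a random product, as used for example by Huang, Niles-Weed, Tropp and Ward (2020). Dereziński and Dong (2026) study the same recursion, for independent steps with a common mean, to obtain last-iterate convergence rates.

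**LEMMA 1.** *Let $B_1,\dots,B_N$ be any adapted steps, with conditional means $\bar B_j$. Let $X_0=\bar X_0$ be a bounded $\mathcal F_0$-measurable matrix with $n$ rows, and set $X_j=(I-B_j)X_{j-1}$ and $\bar X_j=(I-\bar B_j)\bar X_{j-1}$. There is a random matrix $V\ge0$ such that*

$$(X_N-\bar X_N)^T(X_N-\bar X_N)\le V,\qquad X_0^TX_0-\bar X_N^T\bar X_N\le V,$$

$$E\|V\|_F^2\le64^2\,E\|X_0^TX_0-X_N^TX_N\|_F^2 .$$

**PROOF.** Write $[A]=(E\|A\|_F^2)^{1/2}$ and $g=[X_0^TX_0-X_N^TX_N]$. Put $D_j=X_{j-1}^TB_jX_{j-1}$ and $\bar D_j=X_{j-1}^T\bar B_jX_{j-1}$. Since $0\le\sum D_j\le X_0^TX_0-X_N^TX_N$, we have $[\sum D_j]\le g$ and $\sum[D_j]^2\le g^2$. The martingale differences $D_j-\bar D_j$ are orthogonal, so $[\sum(D_j-\bar D_j)]\le g$. Hence $[\sum\bar D_j]\le2g$.

Let $U_j=X_j-\bar X_j$. Then $U_j=Z_j-d_j$, where

$$Z_j=(I-\bar B_j)U_{j-1},\qquad d_j=(B_j-\bar B_j)X_{j-1}.$$

Here $Z_j$ is $\mathcal F_{j-1}$-measurable and $d_j$ is a martingale difference. Define

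$$H_j=U_{j-1}^T(2\bar B_j-\bar B_j^2)U_{j-1}=U_{j-1}^TU_{j-1}-Z_j^TZ_j,\qquad \Lambda_j=U_j^TU_j+\sum_{i\le j}H_i .$$

Then $\Lambda_0=0$ and

$$\Lambda_j-\Lambda_{j-1}=d_j^Td_j-Z_j^Td_j-d_j^TZ_j. \tag{A.2}$$

In particular $E(\Lambda_N\mid\mathcal F_{j-1})\ge\Lambda_{j-1}$. We bound the finite number $a=[\Lambda_N]$ in terms of itself.

Note that $Z_j^TB_jZ_j\le Z_j^TZ_j\le\Lambda_{j-1}$ and $Z_j^T\bar B_jZ_j\le H_j$. Since $\Lambda_{j-1}$ and $H_j$ are positive semidefinite and $\mathcal F_{j-1}$-measurable,

$$[Z_j^TB_jZ_j]^2\le E\langle Z_j^TB_jZ_j,\Lambda_{j-1}\rangle\le E\langle H_j,\Lambda_{j-1}\rangle\le E\langle H_j,\Lambda_N\rangle .$$

As $\sum H_j\le\Lambda_N$, summation gives $\sum[Z_j^TB_jZ_j]^2\le a^2$. The matrix $Z_j^Td_j$ is $Z_j^TB_jX_{j-1}$ minus its conditional mean. By (A.1) and Cauchy–Schwarz,

$$\sum_j[Z_j^Td_j]^2\le\sum_j[Z_j^TB_jX_{j-1}]^2\le\sum_j[Z_j^TB_jZ_j]\,[D_j]\le ag .$$

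Moreover $d_j^Td_j\le2D_j+2\bar D_j$, so $[\sum d_j^Td_j]\le6g$. Sum (A.2) and use the orthogonality of the $Z_j^Td_j$. This gives $a\le6g+2\sqrt{ag}$, whence $a\le(1+\sqrt7)^2g\le14g$.

Set $V=4\sum\bar D_j+4\Lambda_N$. Then $[V]\le64g$ and $U_N^TU_N\le V$. Finally, by (A.1) applied to $\bar X_{j-1}=X_{j-1}-U_{j-1}$,

$$X_0^TX_0-\bar X_N^T\bar X_N\le2\sum_j\bar X_{j-1}^T\bar B_j\bar X_{j-1}\le4\sum_j\bar D_j+4\sum_jH_j\le V.\qquad□$$

For $\|T\|\le1$ we have $\|S\|\le2$ and $W=S+S^TT$. Thus $\|W\|_F\le2\|S\|_F$ and $\|S^TS\|_F\le2\|S\|_F$, and hence $|\Phi(S)|\le3\sqrt{M(S)}$. Along an iteration, $G_t$ decreases and $W_t$ increases, because

$$G_{t-1}-G_t=T_{t-1}^T(2B_t-B_t^2)T_{t-1}.$$

The next proof counts oscillations by stopping times, a device familiar from the martingale inequality of Lépingle (1976).

**LEMMA 2.** *Let the steps be $K$-ordered in the mean, and let $r>0$ and $0<u\le1$. Let $\mathcal N(r,u)$ be the least number of sets of diameter at most $ur$ that cover $\{\Phi(S_t):M(S_t)\le r^2\}$. Then $E\mathcal N(r,u)\le CK^2u^{-4}$, with an absolute constant $C$.*

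**PROOF.** *Truncation.* Let $\mathcal T_r=\{t:M(S_t)\le r^2\}$, and call step $j$ *large* if $\|B_j\|_F>2r$. For $j\le t$, the ordered singular values satisfy $s_i(T_t)\le s_i(I-B_j)$, since the other factors of $T_t$ are contractions. Hence

$$\|W_t\|_F^2=\sum_i\big(1-s_i(T_t)^2\big)^2\ge\sum_i\big(1-s_i(I-B_j)\big)^2=\|B_j\|_F^2 .$$

If $t\in\mathcal T_r$, then $\|W_t\|_F\le2r$, so none of the first $t$ steps is large.

Let $B_j'=0$ if step $j$ is large, and $B_j'=B_j$ otherwise. In the rest of the proof, $S_t,T_t,G_t,W_t$ refer to the steps $B_j'$. This changes nothing on $\mathcal T_r$. With $\nu_j=P(\text{step }j\text{ is large}\mid\mathcal F_{j-1})$, the conditional means satisfy $\|\bar B_j-\bar B_j'\|\le\nu_j$.

Let $\omega$ be the first $t$ at which step $t$ is large or $\|W_t\|_F>2r$, with $\omega=N$ if there is none. Let $\alpha$ be the first $t\le\omega$ with $|T_t\mu|\le r$, with $\alpha=\omega$ if there is none. These are stopping times, and $\mathcal T_r\subset[\alpha,\omega]$. Furthermore,

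$$\|W_\omega\|_F\le2r+2\|B'_\omega\|_F\le6r,\qquad |T_s\mu|\le r\ \ (\alpha\le s<\omega),\qquad E\sum_{j\le\omega}\nu_j\le1 .$$

The last bound holds because at most one step up to time $\omega$ is large.

*A partition of $[\alpha,\omega]$.* Define the norm

$$\|A\|_{(r)}=\sup\{\|AS\|_F:\ \|S\|_F\le r,\ \|S\|\le2\}.$$

It depends only on the singular values of $A$, so $\|A^T\|_{(r)}=\|A\|_{(r)}$. Since $\|AS\|_F^2=\langle A^TA,SS^T\rangle$, a bound $A^TA\le V+bI$ with $b\ge0$ implies

$$\|A\|_{(r)}^2\le2r\|V\|_F+br^2 .$$

For $s\le t$ put

$$e(s,t)=|(T_s-T_t)\mu|^2+\|T_s-T_t\|_{(r)}^2+\mu^T(G_s-G_t)\mu+r\|G_s-G_t\|_F .$$

Set $\theta=u^2/25$, $\beta=\theta/(48K)$ and $\tau_0=\alpha$. Let $\tau_{k+1}$ be the first $t\in(\tau_k,\omega]$ at which

$$\text{(a)}\ \sum_{\tau_k<j\le t}\nu_j>\beta\qquad\text{or}\qquad\text{(b)}\ e(\tau_k,t)>\theta r^2 .$$

Call such a time a *break*. If there is none, set $\tau_{k+1}=\omega$. If there are $J$ breaks, they divide $[\alpha,\omega]$ into $J+1$ intervals. On an interval with left endpoint $s$, we have $e(s,t)\le\theta r^2$.

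Let $t\le t'$ be points of $\mathcal T_r$ in one such interval, and put $A=S_t-S_{t'}$. Both $|A\mu|$ and $\|A\|_{(r)}$ are at most $2\sqrt\theta\,r$. From $0\le G_t-G_{t'}\le G_s-G_{t'}\le I$ we get

$$|(G_t-G_{t'})\mu|^2\le\mu^T(G_t-G_{t'})\mu\le\theta r^2,\qquad \|W_t-W_{t'}\|_F\le\theta r .$$

Also,

$$\|S_t^TS_t-S_{t'}^TS_{t'}\|_F=\|S_t^TA+A^TS_{t'}\|_F\le2\|A^T\|_{(r)}\le4\sqrt\theta\,r .$$

So $|\Phi(S_t)-\Phi(S_{t'})|^2\le22\theta r^2\le u^2r^2$, and $\mathcal N(r,u)\le J+1$.

*Counting the breaks.* The expected number of breaks at which (a) holds is at most $1/\beta$. To count the others, put $\Delta_k=G_{\tau_k}-G_{\tau_{k+1}}\ge0$. The bounds from the truncation give

$$\sum_k(\mu^T\Delta_k\mu)^2\le r^4,\qquad\sum_k\|\Delta_k\|_F^2\le36r^2 .$$

Apply Lemma 1 between $\tau_k$ and $\tau_{k+1}$, once with initial value $T_{\tau_k}\mu$ and once with $T_{\tau_k}$. To be precise, on each event $\{\tau_k=s\}$ start the filtration at $\mathcal F_s$ and use the steps $B_j'1\{j\le\tau_{k+1}\}$, $j>s$. Their conditional means are $\bar B_j'1\{j\le\tau_{k+1}\}$. Summing over $s$, we obtain a scalar $V_k$ and a matrix $V_k'$ with the properties in Lemma 1, and

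$$EV_k^2\le64^2E(\mu^T\Delta_k\mu)^2,\qquad E\|V_k'\|_F^2\le64^2E\|\Delta_k\|_F^2 .$$

Consequently the variables

$$F_k=6KV_k+12Kr\|V_k'\|_F+\mu^T\Delta_k\mu+r\|\Delta_k\|_F$$

satisfy $\sum_kEF_k^2\le CK^2r^4$.

Suppose that $\tau_{k+1}$ is a break at which (a) fails. Let $Q$ and $Q'$ be the products of the $I-\bar B_j$ and of the $I-\bar B_j'$ over $\tau_k<j\le\tau_{k+1}$. Telescoping gives $\|Q-Q'\|\le\beta$. By (2.1), for every vector $w$,

$$|w-Q'w|^2\le2K\big(|w|^2-|Qw|^2\big)+2\beta^2|w|^2\le2K\big(|w|^2-|Q'w|^2\big)+6K\beta|w|^2 .$$

In both applications of Lemma 1 we have $\bar X_N=Q'X_0$. Therefore

$$(X_N-X_0)^T(X_N-X_0)\le2V+2\big(2KV+6K\beta X_0^TX_0\big)\le6KV+12K\beta X_0^TX_0 .$$

In the first application $X_0^TX_0\le r^2$, because $\tau_k<\omega$. In the second, $X_0^TX_0\le I$. It follows that

$$\theta r^2<e(\tau_k,\tau_{k+1})\le F_k+24K\beta r^2=F_k+\theta r^2/2 .$$

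Thus $F_k>\theta r^2/2$ at each such break, and the expected number of these breaks is at most $CK^2\theta^{-2}$. Altogether $E(J+1)\le1+\beta^{-1}+CK^2\theta^{-2}\le CK^2u^{-4}$. □

We now bring in the errors. Write $\chi(A)=\epsilon^TA\epsilon-\operatorname{tr}A$. The identities $S^TT=T-G$ and $S+S^T=W+S^TS$ give

$$\begin{aligned}L(S)&=M(S)-2\epsilon^TT\mu+2\epsilon^TG\mu+\chi(S^TS),\\ C_L(S)-|\epsilon|^2&=M(S)+2\epsilon^TG\mu-\chi(W).\end{aligned} \tag{A.3}$$

For $\phi=(a,a',A,A')$, define the seminorm

$$\Xi(\phi)=2|\epsilon^Ta|+2|\epsilon^Ta'|+|\chi(A)|+|\chi(A')| .$$

In each line of (A.3), the terms after $M(S)$ form a linear function of $\Phi(S)$ whose absolute value is dominated by $\Xi$. The last lemma is a standard chaining bound.

**LEMMA 3.** *Let $\mathcal V$ be a nonrandom set of points $\phi=(a,a',A,A')$ with $|\phi|\le r$ and $\|A\|,\|A'\|\le b$. Let $\Gamma\ge1$, and suppose that for every integer $l\ge0$, $\mathcal V$ is covered by at most $\Gamma2^{5l}$ sets of diameter at most $2^{-l}r$. Then, for $x\ge1$ and $y=x+\log\Gamma$,*

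$$P\Big(\sup_{\mathcal V}\Xi>C(r\sqrt y+by)\Big)\le Ce^{-x}.$$

**PROOF.** We use Hoeffding's inequality [Vershynin (2018), Theorem 2.6.3] and the Hanson–Wright inequality [Rudelson and Vershynin (2013), Theorem 1.1]. Under (1.1), they state that for $z\ge1$ each of the events

$$|\epsilon^Ta|>C|a|\sqrt z,\qquad|\chi(A)|>C\big(\|A\|_F\sqrt z+\|A\|z\big)$$

has probability at most $2e^{-z}$.

Choose $2^{-l}r$-nets $\mathcal V_l\subset\mathcal V$ with at most $\Gamma2^{5l}$ points. Put $l_0=\lceil\log_2y\rceil$ and $z_l=y+5l$. Apply the two inequalities with $z=z_{l_0}\le11y$ to each point of $\mathcal V_{l_0}$. For $l>l_0$, apply them with $z=z_l$ to the difference between each point of $\mathcal V_l$ and a nearest point of $\mathcal V_{l-1}$, bounding operator norms by Frobenius norms.

The total exceptional probability is at most $8\sum_l\Gamma2^{5l}e^{-z_l}\le Ce^{-x}$. Outside the exceptional event, on every $\mathcal V_l$ with $l\ge l_0$,

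$$\Xi\le C(r\sqrt y+by)+Cr\sum_{j>l_0}2^{-j}(y+5j)\le C(r\sqrt y+by).$$

Continuity of $\Xi$ extends the bound to $\mathcal V$. □

**PROOF OF THEOREMS 1 AND 3.** Let $y=x+\log(mK)$, $a_0=1+EM_*$ and $r_k^2=4^ka_0$ for $k\ge0$. The levels $r_k$ are nonrandom. Let $\mathcal N$ now denote the sum of the covering numbers of the $m$ iterations, and put

$$\Gamma_k=1+\sum_{l\ge0}2^{-5l}\mathcal N(r_k,2^{-l}).$$

Lemma 2 gives $E\Gamma_k\le CmK^2$. By Markov's inequality, outside an event of probability at most $3e^{-x}$,

$$M_*\le e^xa_0\qquad\text{and}\qquad\Gamma_k\le CmK^2e^{x+k}\ \text{ for all }k .$$

Condition on $\mathcal F$. Apply Lemma 3 to $\{\Phi(S):S\in\mathbf S,\ M(S)\le r_k^2\}$, with $r=3r_k$, $b=4$, $\Gamma=\Gamma_k$ and $x+k$ in place of $x$. Summing over $k$, we find that with probability at least $1-Ce^{-x}$ the preceding bounds hold and

$$\Xi(\Phi(S))\le C\big(r_k\sqrt{y+k}+y+k\big)\quad\text{for all }k\text{ and all }S\in\mathbf S\text{ with }M(S)\le r_k^2 .$$

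Work on this event. Fix $S\in\mathbf S$, and put $z=M(S)-M_*$, $a_1=M_*+a_0$ and $\psi=\log(1+z/a_1)$. The least $k$ with $M(S)\le r_k^2$ satisfies

$$r_k^2\le4(a_1+z),\qquad k\le1+\log\frac{a_1+z}{a_0}\le3x+\psi .$$

Since $a_1\psi\le z$ and $\psi\le\log(1+z)\le\sqrt z$, we obtain

$$\Xi(\Phi(S))\le C\big(\sqrt{a_1y}+y+\sqrt{zy}+\sqrt z+z^{3/4}\big).$$

By Young's inequality, for all $S\in\mathbf S$,

$$\Xi(\Phi(S))\le\tfrac18\big(M(S)-M_*\big)+\Delta,\qquad\Delta=C\Big(\sqrt{(M_*+EM_*)y}+y\Big). \tag{A.4}$$

If $S$ is $\widehat S$ or $\widehat S_\mu$, then (A.3) gives $M(S)-M_*\le\Xi(\Phi(S))+\Xi(\Phi(S_\mu))$. Hence $M(S)-M_*\le\frac{16}7\Delta$. By (A.3) and (A.4), $|L(S)-M_*|\le4\Delta$ for these two matrices and for $S_\mu$. This proves (i).

For (ii), let $\ell=1+\log(mK)$, and let $X$ be the least $x\ge1$ for which the five bounds in (i) hold. Then $P(X>x)\le Ce^{-x}$, so $EX\le C$. Cauchy–Schwarz gives, for $S=\widehat S$ and for $S=\widehat S_\mu$,

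$$E|L(S)-M_*|\le C\big(\sqrt{\ell\,EM_*}+\ell\big).$$

Considering the cases $EM_*\le\ell$ and $EM_*>\ell$ separately, we deduce that

$$\big|(EL(S))^{1/2}-(EM_*)^{1/2}\big|\le C\sqrt\ell .$$

Both assertions of (ii) follow.

Finally, let $\mathbf S$ be a union of $m$ ordered linear smoothers, possibly infinite. By Example 1, (A.4) holds with $K=1$ for every finite subfamily containing $S_\mu$. Let these subfamilies increase to a dense subset of $\mathbf S$. By continuity, (A.4) holds on $\mathbf S$ with the same probability bound, and the rest of the proof is unchanged. □

**PROOF OF THEOREM 2.** It suffices to treat $\lambda>R(\eta)$, because the case $\lambda=R(\eta)$ follows by a decreasing limit. Such a $\lambda$ satisfies the condition in the definition of $R$. In particular, $v$ is finite.

For $k\ge0$, put $r=2^k\lambda$ and $\mathcal V^{(k)}=\{\Phi(S_t)-\Phi(S_\mu):v(t)\le r\}$. Its points have norm at most $r$, and their matrix components have operator norm at most $b=\min\{4,r\}$. If $J$ of these points come from the same side of $t_\mu$ and have mutual distances above $ur/2$, then $(J-1)(ur/2)^4\le r^4$. So, for $0<u\le1$, at most $34u^{-4}$ sets of diameter at most $ur$ cover $\mathcal V^{(k)}$.

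Let $x_0=c_0\eta\min\{\eta,1+\lambda\}$, where $c_0$ is a small constant. We may assume $x_0\ge1$, since otherwise the assertion is trivial. Apply Lemma 3 with $\Gamma=34$ and $x=2^kx_0$, and note that

$$x+\log34\le5x,\qquad r\sqrt x\le\sqrt{c_0}\,4^k\eta\lambda,\qquad bx\le8c_04^k\eta\lambda .$$

If $c_0$ is small enough, then with probability at least $1-Ce^{-x_0}$,

$$\sup_{\mathcal V^{(k)}}\Xi\le4^k\eta\lambda/8\qquad\text{for all }k\ge0 .$$

Work on this event, and let $S_t$ minimize $L$ or $C_L$. By (A.3),

$$M(S_t)-M_*\le\Xi\big(\Phi(S_t)-\Phi(S_\mu)\big).$$

If $2^{k-1}\lambda<v(t)\le2^k\lambda$ for some $k\ge1$, the left side exceeds $4^{k-1}\eta\lambda$, which is a contradiction. Hence $v(t)\le\lambda$. It follows that $M(S_t)-M_*\le\eta\lambda/8$ and $|L(S_t)-L(S_\mu)|\le\eta\lambda/4$. Therefore $D\le\eta\lambda/2$. □

**PROOF OF THEOREM 4.** Projections onto slowly turning subspaces act almost as a rotation. This familiar fact also underlies the divergence examples of Paszkiewicz (2012) and Kopecká and Müller (2014).

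Let $J=\lfloor p^{1/4}\rfloor$, $h=\lfloor(p-1)/(4J)\rfloor$ and $n=J+2$. Label the coordinate vectors $z,e_0,\dots,e_J$, and let $\mu=\rho e_0$. For $k=1,\dots,J$ in turn, follow the four quarter circles

$$z\to e_k\to e_0\to e_k\to z,$$

each in $h$ moves of angle $\vartheta=\pi/(2h)$. This gives unit vectors $w_1=z,w_2,\dots,w_N$, with $N=1+4Jh\le p$. Put $B_t=w_tw_t^T$.

Let $O_t$ be the rotation through $\vartheta$ that takes $w_{t-1}$ to $w_t$ and fixes the orthogonal complement of their plane. If $f$ lies in this plane and $f\perp w_{t-1}$, then $(I-B_t)f=\cos\vartheta\,O_tf$. The range of $T_{t-1}$ is orthogonal to $w_{t-1}$, so $\|T_t-O_tT_{t-1}\|\le1-\cos\vartheta$. With $T_t^\circ=O_t\cdots O_2(I-zz^T)$, we get

$$\|T_t-T_t^\circ\|\le\delta:=4Jh(1-\cos\vartheta)=O(p^{-1/2}),\qquad t\ge1 .$$

Thus $M(S_t)\ge|T_t\mu|^2\ge(1-\delta)^2\rho^2$ for $t\ge1$, while $M(S_0)=\rho^2$. This gives the bounds on $M_*$.

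Put $s=\frac1{10}\sqrt{\log p}$, so that $s\le\rho/10$. Consider the event on which

$$|\epsilon_z|\le1,\qquad|\epsilon_0|\le s/4,\qquad\delta(|Y|^2+|\epsilon|^2)\le\tfrac14,\qquad\epsilon_k\in[-s-1,-s]\ \text{ for some }k\ge1 .$$

The first condition has probability above $0.68$. The other three have probability tending to one, uniformly in $\rho$. Indeed, $s\to\infty$, $E(|Y|^2+|\epsilon|^2)=O(p^{1/4})$, and $P(\epsilon_k\in[-s-1,-s])=p^{-1/200+o(1)}$. So for large $p$ the event has probability at least $1/2$. We work on it.

For $t\ge1$ we have $T_tz=0$, and hence $2\operatorname{tr}S_t=\operatorname{tr}W_t+\|S_t\|_F^2\ge2$. Also $|T_t^\circ Y|^2=|Y|^2-\epsilon_z^2$. Therefore

$$C_L(S_t)-C_L(S_0)\ge2-\epsilon_z^2-2\delta|Y|^2>0 .$$

So $\widehat S=S_0=0$ and $L(\widehat S)=\rho^2$.

Now take $k$ as in the event, and let $t$ be the time at which the $k$th circuit reaches $e_0$. The rotations in each earlier circuit cancel. Hence $T_t^\circ$ sends $z$ to $0$, $e_0$ to $-e_k$ and $e_k$ to $-z$, and it fixes the other coordinate vectors. For large $p$,

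$$|\epsilon-T_t^\circ Y|^2=(\rho+\epsilon_0+\epsilon_k)^2+(\epsilon_z+\epsilon_k)^2+\epsilon_0^2\le\rho^2-\tfrac32\rho s+3s^2\le\rho^2-\tfrac65\rho s .$$

The loss $L(S_t)=|\epsilon-T_tY|^2$ differs from the left side by at most $2\delta|Y|(|Y|+|\epsilon|)\le1$. Thus $L(\widehat S_\mu)\le\rho^2-\rho s$ for large $p$. □

**PROOF OF THEOREM 5.** Let $\Xi_\zeta$ be $\Xi$ with $\zeta$ in place of $\epsilon$. The proof of (A.4) applies to both. So, with probability at least $1-Ce^{-x}$, both satisfy (A.4), where $\Delta$ is computed from $x+\log(mK)$.

Put $\gamma=\sqrt n\,|\widehat\sigma^2-1|$. Since $S+S^T=W+S^TS$,

$$2|\zeta^TS\zeta-\operatorname{tr}S|\le\Xi_\zeta(\Phi(S)).$$

Since $|\operatorname{tr}S|\le\sqrt n\,\|S\|_F$,

$$2|\widehat\sigma^2-1|\,|\operatorname{tr}S|\le2\gamma\sqrt{M(S)}\le2\gamma\sqrt{M_*}+8\gamma^2+\tfrac18\big(M(S)-M_*\big).$$

If $\widehat\sigma^2\le2$, the new criterion therefore differs from $|\epsilon|^2+M(S)$ by at most

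$$\tfrac12\big(M(S)-M_*\big)+\Delta',\qquad\Delta'=3\Delta+2\gamma\sqrt{M_*}+8\gamma^2 .$$

Its minimizer satisfies $M(\widehat S)-M_*\le4\Delta'$. Then (A.3) and (A.4) give $|L(\widehat S)-M_*|\le5\Delta'$. The quantity $\Delta'$ is bounded by (3.2) with the stated $y$, and the other three quantities do not involve the criterion. □

## REFERENCES

ARLOT, S. and BACH, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

BELLEC, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

BELLEC, P. C. and TAN, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.

BELLEC, P. C. and YANG, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* **6** 1043–1075.

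BÜHLMANN, P. and YU, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* **98** 324–339.

BUJA, A., HASTIE, T. and TIBSHIRANI, R. (1989). Linear smoothers and additive models (with discussion). *Ann. Statist.* **17** 453–555.

CHERNOUSOVA, E., GOLUBEV, Y. and KRYMOVA, E. (2013). Ordered smoothers with exponential weighting. *Electron. J. Stat.* **7** 2395–2419.

DEREZIŃSKI, M. and DONG, X. (2026). Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909.

GIRARD, D. A. (1989). A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numer. Math.* **56** 1–23.

HALPERIN, I. (1962). The product of projection operators. *Acta Sci. Math. (Szeged)* **23** 96–99.

HUANG, D., NILES-WEED, J., TROPP, J. A. and WARD, R. (2020). Matrix concentration for products. arXiv:2003.05437.

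JAHN, T., PILLAUD-VIVIEN, L. and SCHERTZER, A. (2026). Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273.

KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

KOPECKÁ, E. and MÜLLER, V. (2014). A product of three projections. *Studia Math.* **223** 175–186.

KÜNZEL, S. R., POLLARD, D. and YANG, D. (2014). Remarks on Kneip's linear smoothers. arXiv:1405.1744.

LÉPINGLE, D. (1976). La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* **36** 295–316.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15** 958–975.

PASZKIEWICZ, A. (2012). The Amemiya–Ando conjecture falls. arXiv:1203.3354.

RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

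SAKAI, M. (1995). Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* **59** 109–120.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.
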